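# The Cost of Bounded Local Prices for Linear Dual Methods with Coupling Constraints in Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distributed dual proximal gradient algorithm of Wang and Hu converges at rate $O(1/T)$ without any a priori bound on its variables. We ask whether a method of this kind can also keep each agent's multiplier, or local price, bounded independently of the network size. We consider linear methods, whose scalar coefficients may vary arbitrarily in time but depend on the network only through a lower bound $1/\chi$ on its spectral gap. The costs are strongly convex, and each local dual step respects a unit price box. Under a constant bound on the output prices, the optimal number of communication rounds for mean-square error $\epsilon$ is $\Theta(\chi\epsilon^{-1}\log(1/\epsilon))$. Thus no linear method has both the rate $O(1/T)$ and size-independent prices, even for quadratic costs and two constraints. If prices up to $\Gamma$ are allowed, $\Omega(\chi/(\epsilon\log 2\Gamma)+\sqrt{\chi/\epsilon})$ rounds are still necessary. This second bound is attained for every $\Gamma\ge1$ when there is one constraint and the local dual functions are quadratic.

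## I. Introduction

### A. Background and Motivation

In dual methods for resource allocation, each agent holds an estimate of the multiplier of the coupling constraint and derives its decision from that estimate. In an electricity market, the estimate is a local price. Convergence theorems usually bound an error summed over the agents, which says little about any one price in a large network.

The distributed dual proximal gradient (DDPG) algorithm of Wang and Hu [1] is an example. Unlike the earlier schemes [2], [3], it needs no compactness assumption, and it has an ergodic rate $O(1/T)$. Its analysis controls the Euclidean norm of the stacked iterate. With $N$ agents and bounded data, this leaves room for a single price of order $\sqrt N$.

One might hope to obtain a bound for each agent, or a faster rate as well, by changing the step sizes, averaging differently, adding momentum, restarting, or solving local subproblems exactly. We determine how much such modifications can achieve.

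### B. Literature Review

Without a requirement on individual agents, smooth convex decentralized problems take about $\sqrt{\chi/\epsilon}$ rounds [4]. Optimal methods and lower bounds for coupled constraints appear in [5], [6]. We know of no earlier lower bound on rounds that accounts for the size of individual outputs. The closest work is as follows.

- Colla and Hendrickx [7] compute worst-agent guarantees for EXTRA and find numerically that they deteriorate with $N$. Tegling *et al.* [8] show that certain consensus protocols with fixed gains lose stability as the network grows. Our bounds allow arbitrary memory and time-varying coefficients.
- In centralized optimization, momentum causes transient growth [9] and sensitivity to initialization [10], and stability can be traded against speed [11]. These results do not involve a network.
- Godunov's theorem [12], that linear monotone difference schemes are at most first-order accurate, suggested our question. Bounding oblivious algorithms through polynomials follows [13], and our use of Markov's inequality follows [14].

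This work makes two contributions, both for linear methods under the assumptions of Section III.

- With bounded prices, the optimal number of rounds is $\Theta(\chi\epsilon^{-1}\log(1/\epsilon))$. The known scheme that averages many times after each gradient step [15] is therefore optimal. Multipliers and tracking variables cannot remove its logarithm.
- For one constraint and quadratic local dual functions, we find the trade-off between rounds and price size up to absolute constants. A speed-up by a factor $m$ over $\chi/\epsilon$ requires prices exponential in $m$.

Section II collects tools, and Section III states the problem. Section IV defines the methods, and Section V gives the theorems. Section VI describes the market behind the logarithmic bound, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\mathbb I_X$ for the indicator function of $X$, and $\psi^\diamond$ for the Fenchel conjugate of $\psi$. An $N\times N$ matrix acts on stacked vectors blockwise. The letters $c_0,C_0$ denote positive absolute constants.

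### B. Graph Theory

A *$\chi$-network* is a symmetric stochastic matrix $W$ whose second largest eigenvalue is at most $1-1/\chi$. It is *regular* if it is the random-walk matrix of a simple $\Delta$-regular graph. In that case the Laplacian is $\Delta(I-W)$.

**Lemma 1.** *Let $\chi\ge2$. Let $P$ be a finite, irreducible, reversible Markov chain with rational entries, stationary law $\pi$, and second eigenvalue at most $1-1/\chi$. There is a regular $\chi$-network whose vertices are labeled by the states of $P$, in proportions $\pi$, such that the labels along its random walk follow $P$ from every starting vertex.*

The proof is given in Appendix A.

Let $P_{n,\beta}$ be the chain on $\{0,\dots,n\}$ that moves down with probability $\beta$ and up otherwise, staying in place when the move is impossible. Its eigenvalues other than $1$ are $2\sqrt{\beta(1-\beta)}\cos\frac{j\pi}{n+1}$, $1\le j\le n$ [16, Ch. XVI]. For $\beta\le1/5$, their moduli are at most $4/5$.

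### C. Proximal Mapping

**Lemma 2** ([17, Lemma 2.3]). *Let $\Psi=\phi+\psi$, where $\phi$ is convex with $1$-Lipschitz gradient and $\psi$ is continuous and convex. Let $G(v)=\mathrm{prox}_\psi(v-\nabla\phi(v))$. For all $u,v$,*
$$2(\Psi(Gv)-\Psi(u))\le\|v-u\|^2-\|Gv-u\|^2 .$$

### D. Polynomials

The sum of the absolute values of the coefficients of a polynomial $q$ is denoted by $|q|_1$. This norm is submultiplicative.

**Lemma 3.** *If a real polynomial $q$ of degree at most $k$ satisfies $q(0)=1$ and $|q|\le3/4$ on $[u_0,u_1]$, where $0<u_0\le u_1$, then $u_1\le8k^2u_0$.*

Indeed, $\bar q=\max_{[0,u_1]}|q|\ge1$ is attained in $[0,u_0]$. Markov's inequality gives $|q'|\le2k^2\bar q/u_1$ on $[0,u_1]$. Hence $\bar q/4\le\bar q-3/4\le2k^2\bar qu_0/u_1$.

## III. Problem Formulation

We study the problem of [1] with $B$ balance constraints:
$$\text{(P1)}\qquad\min_x\ \sum_{i=1}^NF_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^NA_ix_i=0,$$
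where $F_i=f_i+g_i+\mathbb I_{X_i}$ and $A_i\in\mathbb R^{B\times M}$. At a price $\theta\in\mathbb R^B$, agent $i$ chooses
$$x_i(\theta)=\arg\min_x\{F_i(x)+\theta^\top A_ix\}.$$
Its dual function is $\phi_i(\theta)=F_i^\diamond(-A_i^\top\theta)$. Its *local step* is $K_i(\theta)=\theta-\nabla\phi_i(\theta)=\theta+A_ix_i(\theta)$.

**Assumption 1.** The agents communicate over a $\chi$-network, with $\chi\ge5$.

**Assumption 2.** Each $F_i$ is proper, closed and $\sigma_i$-strongly convex, with $\sigma_i>0$ and $\|A_i\|^2\le\sigma_i$.

**Assumption 3.** $\|K_i(\theta)\|_\infty\le\max\{1,\|\theta\|_\infty\}$ for all $i$ and $\theta$.

An instance satisfying these assumptions is called a *market*. Assumption 2 normalizes $\nabla\phi_i$ to be $1$-Lipschitz. For $B=1$, Assumption 3 says that each agent is in balance on its own at some price in $[-1,1]$. In general, it ensures that large prices come from the algorithm and not from the data.

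By Brouwer's theorem, the average of the $K_i$ has a fixed point $\eta^*\in[-1,1]^B$. This is an optimal multiplier, so $x_i^*=x_i(\eta^*)$ solves (P1). Moreover, $\|\nabla\phi_i(\eta^*)\|_\infty\le2$.

The *peak* of the local prices $\theta_1,\dots,\theta_N$ is $\max_i\|\theta_i\|_\infty$. Their *error* is
$$\mathrm{err}=\frac1{NB}\sum_i\sigma_i\|x_i(\theta_i)-x_i^*\|^2 .$$
Let $D_i(\theta)=\phi_i(\theta)-\phi_i(\eta^*)-\nabla\phi_i(\eta^*)^\top(\theta-\eta^*)$. This is the suboptimality of $x_i^*$ in the problem defining $x_i(\theta)$. Strong convexity therefore gives
$$\mathrm{err}\le\frac2{NB}\sum_iD_i(\theta_i).\tag{1}$$

The lower bounds use only *elementary markets*. In these, $M=B$, $g_i=0$, $X_i=\mathbb R^B$, $\sigma_i=1$ and $f_i(x)=\frac12\|x\|^2-d_i^\top x$. For $B=2$, the constraints represent two periods, and each agent has one of the following types, with $|a|\le1$.

| Type | $A_i$ | $d_i$ | $K_i(\theta)$ |
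|---|---|---|---|
| $\mathrm{relay}$ | $0$ | $0$ | $\theta$ |
| $\mathrm{one}_a$ | $\mathrm{diag}(1,0)$ | $(a,0)$ | $(a,\theta^{(2)})$ |
| $\mathrm{two}_a$ | $I$ | $(a,0)$ | $(a,0)$ |
| $\mathrm{store}$ | $\frac12(1,-1)^\top(1,-1)$ | $0$ | $\frac12(\theta^{(1)}+\theta^{(2)})(1,1)$ |

For $B=1$, we keep the first two types and delete the second coordinate. In all cases $A_i^2=A_i$ and $A_id_i=d_i$. These markets also satisfy the assumptions of [1].

## IV. Distributed Algorithm Development

### A. Linear Methods

A *linear method with $T$ rounds* is a finite list of instructions that all agents execute on vector registers, initially zero. Each instruction is one of the following.

1. Form a linear combination of registers with prescribed scalar coefficients.
2. Apply $A_i$, $A_i^\top$, $\nabla f_i$, $\nabla f_i^\diamond$ or $\nabla\phi_i$ to a register. Alternatively, apply a proximal mapping, with a prescribed parameter, of $f_i$, $g_i+\mathbb I_{X_i}$, $F_i$, $\phi_i$ or one of their conjugates.
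3. Perform a *round*, in which any number of registers are multiplied by $W$. At most $T$ rounds are allowed.

One register holds the output prices. The list may depend on $\chi$ and on the desired error and peak, but not otherwise on the market or the network. Memory and local computation are unrestricted.

**Remark 1.** On regular networks, DDPG with ergodic output, zero initialization and step sizes $c=1/4$, $\gamma=1/\Delta$ is a linear method. To see this, store at each vertex the signed sum of its edge multipliers. On elementary markets these step sizes are admissible, and the proof of [1, Thm. 2] gives
$$\sum_iD_i(\theta_i)\le\frac1T\Big(\frac{N\|\eta^*\|^2}{2c}+\frac4\gamma\|\xi^*\|^2\Big).$$
The optimal edge multiplier of least norm satisfies $\|\xi^*\|^2\le4\chi NB/\Delta$. Hence $\mathrm{err}\le(4+32\chi)/T$, uniformly in $N$.

### B. Two Methods with Controlled Peak

Let $K$ apply $K_i$ at each agent $i$. The first method places the extrapolation of [17] around blocks of plain steps, in the spirit of Catalyst [18]. For $m=1$, it is the repeated-averaging gradient method of [15].

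**Algorithm 1** (positive integers $m,n,k$).

1. Set $\widetilde W=((2I+W)/3)^k$, $G=\widetilde W\circ K$, $\theta^0=y^1=0$ and $t_1=1$.
2. For $j=1,\dots,m$, compute $\theta^j=G^n(y^j)$. If $j<m$, set $t_{j+1}=\frac12(1+\sqrt{1+4t_j^2})$ and $y^{j+1}=\theta^j+\frac{t_j-1}{t_{j+1}}(\theta^j-\theta^{j-1})$.
3. Output $\theta^m$.

The second method applies Chebyshev semi-iteration [19] in stages that become shorter as the step size decreases. Let $\mathcal C_l$ denote the Chebyshev polynomials of the first kind.

**Algorithm 2** (accuracy parameter $\epsilon$ and integer $1\le m\le6\sqrt{\chi/\epsilon}$).

1. Set $\theta=0$, $L=(I-W)/4$ and $J=\lfloor\log_4(1/\epsilon)\rfloor$.
2. For $j=0,\dots,2J$:
   - Set $\alpha_j=2^{-j}/(4\chi)$ if $j\le J$, and $\alpha_j=0$ otherwise. Let $G_j(v)=v-Lv+\alpha_j(K(v)-v)$.
   - Set $\tau_j=36\chi2^{-j}/\epsilon$, $m_j=\max\{1,\lfloor m2^{-j/2}\rfloor\}$, $n_j=\lceil\tau_j/m_j^2\rceil$ and $s_j=1+3/m_j^2$.
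   - Set $v^0=\theta$ and $v^1=G_j^{n_j}(v^0)$. For $1\le l<m_j$, set $v^{l+1}=(1+\omega_l)G_j^{n_j}(v^l)-\omega_lv^{l-1}$, where $\omega_l=\mathcal C_{l-1}(s_j)/\mathcal C_{l+1}(s_j)$.
   - Replace $\theta$ by $v^{m_j}$.
3. Output $\theta$.

## V. Main Result

Throughout this section, $\chi\ge5$, $0<\epsilon\le1/128$ and $\Gamma\ge1$.

### A. Lower Bounds

For a type $y$ and a formal variable $z$, define $K_y^z(\theta)=\theta+(1-z)(d_y-A_y\theta)$. For a sequence of types $\mathbf y=(y_0,\dots,y_T)$, define
$$\Pi_{\mathbf y}=K_{y_0}^{z_0}\circ\cdots\circ K_{y_T}^{z_T}(0).$$
This is a vector of multilinear polynomials in $z_0,\dots,z_T$.

**Lemma 4.** *For every linear method with $T$ rounds, there is a linear functional $\mathcal F$ on multilinear polynomials with the following properties.*

*(i) On every elementary market, agent $i$ outputs $\mathbb E_i\mathcal F[\Pi_{\mathbf Y}]$, where $\mathbf Y$ lists the types along the $T$-step random walk of $W$ from $i$.*

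*(ii) Fix $B\in\{1,2\}$. If the peak is at most $\Gamma$ on all elementary markets with $B$ constraints over regular $\chi$-networks, then $\|\mathcal F[\Pi_{\mathbf y}]\|_\infty\le\Gamma$ for every sequence $\mathbf y$ of their types.*

The proof is given in Appendix B.

**Theorem 1.** *Suppose that a linear method with $T$ rounds has error at most $\epsilon$ and peak at most $\Gamma$ on all elementary markets with $B=2$ over regular $\chi$-networks. Then*
$$T\ge c_0\,\frac{\chi\log(1/\epsilon)}{\Gamma\epsilon}.$$

The proof is given in Appendix C.

**Theorem 2.** *Under the same hypotheses with $B=1$,*
$$T\ge c_0\Big(\frac{\chi}{\epsilon\log2\Gamma}+\sqrt{\frac\chi\epsilon}\Big).$$

The proof is given in Appendix D.

### B. Upper Bounds

**Theorem 3.** *With suitable parameters, Algorithm 1 has error at most $\epsilon$ and peak at most $\Gamma$ on every market, for every $B$, and uses*
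$$T\le C_0\,\chi\log\frac1\epsilon\,\Big(\frac1{\epsilon\log2\Gamma}+\frac1{\sqrt\epsilon}\Big)$$
*rounds.*

The proof is given in Appendix E.

**Theorem 4.** *Consider the markets with $B=1$ and $\phi_i'(\theta)=h_i(\theta-a_i)$, where $0\le h_i\le1$ and $|a_i|\le1$. With suitable parameters, Algorithm 2 has error at most $\epsilon$ and peak at most $\Gamma$ on all of them, and uses*
$$T\le C_0\Big(\frac{\chi}{\epsilon\log2\Gamma}+\sqrt{\frac\chi\epsilon}\Big)$$
*rounds.*

The proof is given in Appendix F.

### C. Communication Complexity Analysis

For fixed $\Gamma$, Theorems 1 and 3 show that the round complexity of linear methods on the class of all markets is $\Theta(\chi\epsilon^{-1}\log(1/\epsilon))$. Theorems 2 and 4 match for every $\Gamma$. In particular, for quadratic dual functions, the logarithm first appears with two constraints.

For fixed $\chi$ and $T\to\infty$, the consequences for a sequence of linear methods are as follows.

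| Error guaranteed on all elementary markets | Worst-case peak |
|---|---|
| $O(\log T/T)$ | can be at most $1$ |
| $o(\log T/T)$ | tends to infinity |
| $O(1/T)$, as for DDPG | $\Omega(\log T)$ |
| $O(T^{-1-\alpha})$, $0<\alpha\le1$ | $\exp(\Omega(T^\alpha))$ |

**Remark 2.** The lower bounds concern guarantees that are uniform in $N$. The networks used to expose the peak have unbounded degree and size at least exponential in $T$. A method tuned to $N$ can append $O(\chi\log N)$ averaging rounds, which turn a mean-square bound on the prices into a uniform one.

Linearity also matters. A method that knows a price box can project onto it, and such a method is outside the theorems. The results measure what it costs a linear scheme to do without this knowledge, as DDPG does.

## VI. A Two-Period Market Example

### A. Market Setup

Fix $n\ge30$, and let $P=P_{n,1/5}$. Its states are called *levels*, and its stationary law is $\pi_x=3\cdot4^x/(4^{n+1}-1)$. Put
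$$\nu=\pi_0\le4^{-n},\qquad p=\nu^2,\qquad a(x)=x/n .$$
At level $x$, the type is $\mathrm{two}_{a(x)}$ with probability $p$. At level $0$ only, it is $\mathrm{store}$ with probability $\nu$. Otherwise it is $\mathrm{one}_{a(x)}$.

Let $\delta=5/\lfloor\chi\rfloor$, and consider the following chain on pairs of a level and a type. With probability $1-\delta$ it does nothing. With probability $\delta$ it *refreshes*: the level moves by $P$, and a new type is drawn.

The refresh kernel is reversible, and its nonzero eigenvalues are those of $P$. The whole chain therefore has second eigenvalue at most $1-\delta/5\le1-1/\chi$. Lemma 1 turns it into an elementary market.

### B. Optimal Prices

Stores and two-period agents each form a fraction $p$ of the market. The balance equations $\sum_i(A_i\eta^*-d_i)=0$ read
$$(1-p)\eta_1^*+\tfrac p2(\eta_1^*-\eta_2^*)=\sum_x\pi_xa(x),\qquad p\eta_2^*+\tfrac p2(\eta_2^*-\eta_1^*)=0 .$$
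Since $\pi_n\ge3/4$, they give
$$\eta_2^*=\eta_1^*/3\ge1/4.\tag{2}$$

Informally, the second price can be learned only through the stores. These are surrounded by agents whose local steps reset the first price to nearly zero. A useful signal takes about $\chi n$ rounds to cross this neighborhood. Appendix C shows that a linear method can overlap these crossings only at the expense of its peak.

## VII. Conclusion

For linear methods under Assumptions 1–3, size-independent local prices are compatible with the rate $\log T/T$ and with no faster rate. The guarantee of DDPG therefore cannot be supplemented by such a bound, however the algorithm is modified within this class.

Two questions remain open. For general markets and growing $\Gamma$ with $\log2\Gamma\le\epsilon^{-1/2}$, our bounds differ by a factor of at most $O(\log(1/\epsilon))$. We also do not know whether the logarithm is necessary for one constraint and nonquadratic dual functions.

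## Appendix

### A. Proof of Lemma 1

Choose $N_0$ so that all $N_0\pi_s$ are integers, and take $N_0\pi_s$ copies of each state $s$. For copies $i$ of $s$ and $j$ of $t$, set $W'_{ij}=P_{st}/(N_0\pi_t)$. This matrix is rational, symmetric and stochastic. Its nonzero eigenvalues are those of $P$.

We remove the weights with random Cayley graphs, as in [20]. Let $q$ be a common denominator of the entries of $W'$. Choose $k$ so large that $\Delta=64kq<2^k$. For $i\le j$, draw a uniform subset $S_{ij}=S_{ji}$ of $\mathbb F_2^k\setminus\{0\}$ of size $\Delta W'_{ij}$.

A nonempty $S_{ij}$ has at least $64k$ elements. By Hoeffding's inequality for sampling without replacement, the probability that some nontrivial character has average of modulus above $1/2$ on it is at most $2^{k+1}e^{-2k}<1$. Fix sets for which this does not happen.

Join $(i,x)$ to $(j,y)$ when $x+y\in S_{ij}$. The resulting graph is simple and $\Delta$-regular, and its walk projects to $P$. The Fourier transform splits its walk matrix into $W'$ and blocks whose entries have modulus at most $W'_{ij}/2$. These blocks have spectral radius at most $1/2\le1-1/\chi$. ∎

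### B. Proof of Lemma 4

On an elementary market, every local operation maps $v$ to a prescribed linear combination of $v$, $A_iv$ and $d_i$. The output is thus a fixed combination of words in $W$ and $\mathrm{diag}(A_i)$, with at most $T$ factors $W$, applied to $(d_i)_i$.

For a nonempty set $S=\{t_1<\dots<t_l\}\subseteq\{0,\dots,T\}$, let
$$w_S(\mathbf y)=A_{y_{t_1}}\cdots A_{y_{t_{l-1}}}d_{y_{t_l}}.$$
Since $A_i^2=A_i$ and $A_id_i=d_i$, agent $i$ outputs $\mathbb E_i\sum_Sc_Sw_S(\mathbf Y)$ for coefficients $c_S$ that depend only on the method. Expanding the composition gives
$$\Pi_{\mathbf y}=\sum_{S\ne\emptyset}(-1)^{|S|-1}w_S(\mathbf y)\prod_{t\in S}(1-z_t).$$
These products, together with $1$, form a basis of the multilinear polynomials. Setting $\mathcal F[1]=0$ and $\mathcal F[\prod_{t\in S}(1-z_t)]=(-1)^{|S|-1}c_S$ proves (i).

For (ii), apply Lemma 1 to $P_{T,\beta}$ with rational $\beta\in(0,1/5]$, and give state $t$ the type $y_t$. As $\beta\to0$, the output at state $0$ tends to $\mathcal F[\Pi_{\mathbf y}]$. ∎

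### C. Proof of Theorem 1

Adding an unused coordinate shows that the method has error at most $2\epsilon$ and peak at most $\Gamma$ for $B=1$. Appendix D is independent of this proof and applies to errors up to $1/64$. It gives the claim whenever $\epsilon$ exceeds a fixed absolute constant, so we may assume that $\epsilon$ is small.

Take the market of Section VI with the largest $n$ such that $p\ge128\epsilon$. Then $n\ge30$, $p<3200\epsilon$ and $n=\Theta(\log(1/\epsilon))$. Let $\bar\theta$ be the average second price output by the two-period agents. Since $\mathrm{err}\ge\frac p2(\bar\theta-\eta_2^*)^2$, (2) gives
$$\bar\theta\ge1/8.\tag{3}$$

*1) Reduction to refresh times.* Start the walk at a uniform two-period agent, so that its initial level has law $\pi$. Condition on the refresh times, whose number is $k\sim\mathrm{Bin}(T,\delta)$. They divide $\{0,\dots,T\}$ into blocks $I_0,\dots,I_k$. On block $I_t$, the level $X_t$ and the type $Y_t$ are constant.

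Put $Z_t=\prod_{s\in I_t}z_s$. Since $K_y^z\circ K_y^{z'}=K_y^{zz'}$,
$$\Pi_{\mathbf Y}=K_{Y_0}^{Z_0}\circ\cdots\circ K_{Y_k}^{Z_k}(0).$$
For $r<k$, every multilinear polynomial $q$ in $Z_0,\dots,Z_r$ satisfies
$$\big|\mathcal F[\,q\,(1-Z_{r+1}\cdots Z_k)]\big|\le\Gamma|q|_1.\tag{4}$$
It suffices to check this for a monomial. Place $\mathrm{one}_0$ on the blocks in the monomial, $\mathrm{relay}$ on the other blocks up to $I_r$, and $\mathrm{one}_1$ afterward. The first coordinate of the resulting $\Pi_{\mathbf y}$ is the argument of $\mathcal F$ in (4), so Lemma 4(ii) applies.

*2) A recursion.* Let $\rho_t$ be the second row of the ordered product $\prod_{s=0}^t(I-(1-Z_s)A_{Y_s})$. Define row vectors with polynomial entries, indexed by levels:
$$u_t(x)=\mathbb E[\rho_t^{(1)}1_{X_t=x}],\qquad v_t(x)=\mathbb E[\rho_t^{(2)}1_{X_t=x}].$$
Then $u_0=0$ and $v_0=Z_0\pi$. For $t\ge1$, the mean of $A_{Y_t}$ given the past and $X_t=x$ is
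$$\begin{pmatrix}1&0\\0&p\end{pmatrix}-\frac\nu2\,1_{x=0}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Let $e_0$ be the unit row vector at level $0$. Put $U_t=\frac\nu2(u_{t-1}P)(0)$ and $V_t=\frac\nu2(v_{t-1}P)(0)$. We obtain
$$\begin{aligned}u_t&=Z_tu_{t-1}P+(1-Z_t)(U_t+V_t)e_0,\\ v_t&=(1-p+pZ_t)v_{t-1}P+(1-Z_t)(U_t-V_t)e_0.\end{aligned}\tag{5}$$

Regard $a$ as a column vector, and let $a'=Pa-a$. Since $a(0)=0$, we have $d_{Y_t}=(a(X_t),0)$ for every type that occurs. Hence
$$\mathbb E\,\Pi_{\mathbf Y}^{(2)}=\sum_{t=1}^k(1-Z_t)\,u_{t-1}Pa.$$
By (5) and $a(0)=0$, we also have $u_tPa=Z_tu_{t-1}Pa+u_ta'$. Unrolling this identity and telescoping gives
$$\mathbb E\,\Pi_{\mathbf Y}^{(2)}=\sum_{r<k}(u_ra')(1-Z_{r+1}\cdots Z_k).$$
The numbers $|u_ra'|_1$ do not depend on the refresh times. Lemma 4(i) and (4) now yield
$$\bar\theta\le\Gamma\;\mathbb E\sum_{r<k}|u_ra'|_1,\tag{6}$$
where the expectation is over $k$.

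*3) Total masses.* Let $\bar u_t,\bar v_t$ be the sums of the entries of $u_t,v_t$, and let $k_0=n/p$. We prove by induction that, for $t\le k_0$,
$$|\bar u_t|_1\le n^{-2},\qquad|\bar v_t|_1\le\tfrac32,\qquad|U_t|_1+|V_t|_1\le p.\tag{7}$$
With $U_0=V_0=0$, the case $t=0$ is clear. Suppose that (7) holds before time $t$.

By (5), each of $u_{t-1}P$ and $v_{t-1}P$ is a multiple of $\pi$ plus a sum $\sum_{1\le s<t}q_se_0P^{t-s}$ with $|q_s|_1\le2p$. Reversibility gives $|P^j(0,0)-\pi_0|\le(4/5)^j$, and these bounds sum to $4$ over $j\ge1$. Therefore
$$|U_t-\tfrac p2\bar u_{t-1}|_1\le4\nu p,\qquad|V_t-\tfrac p2\bar v_{t-1}|_1\le4\nu p .$$
This proves the third bound in (7).

Summing the entries in (5), we get
$$\begin{aligned}\bar u_t&=Z_t\bar u_{t-1}+\tfrac p2(1-Z_t)\bar v_{t-1}+R_t^+,\\ \bar v_t&=(1-\tfrac32p+\tfrac32pZ_t)\bar v_{t-1}+R_t^-,\end{aligned}$$
where $R_t^\pm=(1-Z_t)\big(U_t\pm(V_t-\frac p2\bar v_{t-1})\big)$ and
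$$|R_t^\pm|_1\le p(|\bar u_{t-1}|_1+16\nu)\le2p/n^2.\tag{8}$$
The factor multiplying $\bar v_{t-1}$ in the second recursion has norm one. Hence $|\bar v_t|_1\le1+2tp/n^2\le3/2$, which is the second bound. The same recursion gives
$$|\bar v_t-\bar v_{t-1}|_1\le5p.\tag{9}$$

For the first bound, put $w_t=\bar u_t-\frac p2\bar v_t$. Then
$$w_t=Z_tw_{t-1}+R_t^+-\tfrac p2(\bar v_t-\bar v_{t-1}).$$
Using (8), (9), $|\bar u_{t-1}|_1\le|w_{t-1}|_1+p$ and $p\le\nu$, we find
$$|w_t|_1\le(1+p)|w_{t-1}|_1+20\nu p .$$
Since $|w_0|_1=p/2$ and $tp\le n$, it follows that $|w_t|_1+20\nu\le21\nu e^n$. Thus $|\bar u_t|_1\le21(e/4)^n\le n^{-2}$ for $n\ge30$. This completes the induction.

*4) The gain of a factor $n$.* Let $\psi_j=e_0P^ja'$. The vector $na'$ equals $(\frac45,\frac35,\dots,\frac35,-\frac15)^\top$, so it is nonincreasing in the level. The chain $P$ preserves stochastic order, so its law from level $0$ increases with time. Hence $\psi_j$ is nonincreasing, with limit $\pi a'=0$. In addition, $\psi_0\le1/n$, and $\sum_j\psi_j\le1$ by telescoping.

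For $r\le k_0$, (5) gives
$$u_ra'=\sum_{s=1}^r\psi_{r-s}\big[\tfrac p2(1-Z_s)\bar v_{s-1}+R_s^+\big]Z_{s+1}\cdots Z_r .$$
With $E_s=\bar v_sZ_{s+1}\cdots Z_r$, we have
$$(1-Z_s)\bar v_{s-1}Z_{s+1}\cdots Z_r=E_s-E_{s-1}-(\bar v_s-\bar v_{s-1})Z_{s+1}\cdots Z_r .$$
Summation by parts and the monotonicity of $\psi$ give
$$\Big|\sum_{s=1}^r\psi_{r-s}(E_s-E_{s-1})\Big|_1\le2\psi_0\max_s|E_s|_1\le\frac3n.$$
Together with (8) and (9), this yields
$$|u_ra'|_1\le\frac{3p}{2n}+\frac{5p^2}2+\frac{2p}{n^2}\le\frac{2p}n=\frac2{k_0}.\tag{10}$$

*5) Conclusion.* If $T\delta>k_0/8$, the theorem already holds. Suppose that $T\delta\le k_0/8$. By (10), the event $k\le k_0$ contributes at most $2T\delta/k_0$ to the expectation in (6).

For all $t$, (5) gives $\sum_x(|u_t(x)|_1+|v_t(x)|_1)\le(1+2\nu)^t\le(3/2)^t$. The event $k>k_0$ therefore contributes at most
$$(3/4)^{k_0}\,\mathbb E[k2^k]\le(3/4)^{k_0}\,2T\delta e^{T\delta}\le T\delta/k_0 .$$
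By (3) and (6), $1/8\le3\Gamma T\delta/k_0$. Hence $T\ge n/(24\Gamma\delta p)$, which proves the theorem. ∎

### D. Proof of Theorem 2

We use only $\epsilon\le1/64$. Let $\delta=1/\lfloor\chi\rfloor$, and take three states of types $\mathrm{one}_0$, $\mathrm{one}_1$ and $\mathrm{relay}$. Each of the first two moves to the relay with probability $\delta$. The relay moves to each of them with probability $u/2$. Otherwise the chain stays in place.

The eigenvalues are $1$, $1-\delta$ and $1-\delta-u$, so Lemma 1 applies for rational $u\in(0,1]$. The optimal price is $1/2$, and the type $\mathrm{one}_0$ has proportion $u/(2(u+\delta))$.

Let $\theta(u)$ be the output at that type, and put $q(u)=1-2\theta(u)$. By Lemma 4(i), $q$ is a polynomial of degree at most $T$. At $u=0$ the walk meets only agents with $d_i=0$, so $q(0)=1$.

The error bound gives $q(u)^2\le8\epsilon(1+\delta/u)$. By continuity, $|q|\le1/2$ on $[u_0,1]$, where $u_0=64\epsilon\delta$. Lemma 3 yields
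$$T\ge(8u_0)^{-1/2}.\tag{11}$$

For complex $u$, the moduli of the path weights sum to at most $(1+2|u|)^T$. Lemma 4(ii) therefore gives $|q(u)|\le3\Gamma e^{2T|u|}$.

Let $k=\lceil\log_22\Gamma\rceil$, and let $q_k$ be the Taylor polynomial of $q$ of degree $k$ at zero. Cauchy's estimate on the circle $|u|=k/(2T)$ shows that, for $0\le u\le k/(16T)$,
$$|q(u)-q_k(u)|\le3\Gamma e^k\sum_{j>k}8^{-j}\le\tfrac37\Gamma2^{-k}<\tfrac14 .$$
Applying Lemma 3 to $q_k$ gives
$$\min\{1,k/(16T)\}\le8k^2u_0.$$
This inequality is trivial if its left side is less than $u_0$.

Thus either $T\ge1/(128ku_0)$ or $8k^2u_0\ge1$. In the second case, (11) gives $T\ge1/(8ku_0)$. So $T\ge1/(128ku_0)$ always holds, and together with (11) this proves the theorem. ∎

### E. Proof of Theorem 3

By Assumption 3, $\|G(v)\|_\infty\le\max\{1,\|v\|_\infty\}$. Each extrapolation increases the running bound by a factor of at most three. The peak is therefore at most $3^{m-1}$.

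Let $R=\widetilde W^{-1}-I\succeq0$ and $\Psi(\theta)=\sum_i\phi_i(\theta_i)+\frac12\theta^\top R\theta$. Then $G$ is the proximal gradient map of $\Psi$. Lemma 2 with $u=v$ shows that $G$ does not increase $\Psi$. Summing the lemma over $n$ steps gives
$$2n(\Psi(G^nv)-\Psi(u))\le\|v-u\|^2-\|G^nv-u\|^2.\tag{12}$$

We now follow [17]. Let $\theta^*$ consist of $N$ copies of $\eta^*$, and put $\zeta_j=\Psi(\theta^j)-\Psi(\theta^*)$. Set $t_0=0$, $s^0=0$ and $s^j=t_j\theta^j-(t_j-1)\theta^{j-1}$. Apply (12) with $v=y^j$ and $u=(1-1/t_j)\theta^{j-1}+\theta^*/t_j$. Convexity and $t_j^2-t_j=t_{j-1}^2$ give
$$2n(t_j^2\zeta_j-t_{j-1}^2\zeta_{j-1})\le\|s^{j-1}-\theta^*\|^2-\|s^j-\theta^*\|^2 .$$
Since $t_m\ge m/2$, we obtain $\zeta_m\le2NB/(nm^2)$.

The vector $g^*=(\nabla\phi_i(\eta^*))_i$ is orthogonal to the consensus vectors, and $\|g^*\|^2\le4NB$. On their orthogonal complement, $R\succeq\rho I$ with $\rho=e^{k/(3\chi)}-1$. Hence
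$$\sum_iD_i(\theta_i^m)=\zeta_m-\tfrac12\langle\theta^m,R\theta^m\rangle-\langle g^*,\theta^m\rangle\le\zeta_m+2NB/\rho .$$
By (1), $\mathrm{err}\le4/(nm^2)+4/\rho$. Choose
$$m=\min\{1+\lfloor\log_3\Gamma\rfloor,\lfloor\epsilon^{-1/2}\rfloor\},\quad n=\Big\lceil\frac8{\epsilon m^2}\Big\rceil,\quad k=\Big\lceil3\chi\ln\frac9\epsilon\Big\rceil .$$
Then the error is at most $\epsilon$, the peak is at most $\Gamma$, and $T=mnk\le9k/(\epsilon m)$. ∎

### F. Proof of Theorem 4

*1) Peak and rounds.* Each $G_j$ is a convex combination of $I$, $W$ and $K$, and $0<\omega_l\le1$. There are $\sum_j(m_j-1)\le4(m-1)$ extrapolations, so the peak is at most $81^{m-1}$.

Since $m_j^2\le\tau_j$ and $m_j\ge m2^{-j/2}/2$, the number of rounds is at most $\sum_j2\tau_j/m_j=O(\chi/(\epsilon m))$. The choice
$$m=\min\{1+\lfloor\log_{81}\Gamma\rfloor,\lfloor6\sqrt{\chi/\epsilon}\rfloor\}$$
gives the stated peak and number of rounds. It remains to prove $\mathrm{err}=O(\epsilon)$, because we may then divide $\epsilon$ by an absolute constant.

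*2) Fixed points.* Normalize inner products by $1/N$. Let $H=\mathrm{diag}(h_i)$, and let $\bar h$ be the mean of the $h_i$. If $\bar h=0$, the error is zero, so assume $\bar h>0$.

Put $\Lambda_j=L+\alpha_jH$, so that $0\preceq\Lambda_j\preceq I$. For $v=c\mathbf 1+w$ with $w\perp\mathbf 1$,
$$\bar h\|v\|^2\le2\langle v,Hv\rangle+3\|w\|^2,\qquad\langle v,Lv\rangle\ge\|w\|^2/(4\chi).$$
Thus $\Lambda_j\succeq(\alpha_j\bar h/3)I$ for $j\le J$.

For such $j$, write the fixed point of $G_j$ as $\hat\theta_j=(\eta^*+c)\mathbf 1+w$ with $w\perp\mathbf 1$. It satisfies $\Lambda_j(c\mathbf 1+w)=\alpha_jg$, where $g_i=h_i(a_i-\eta^*)$. Here $g\perp\mathbf 1$ and $\|g\|\le2\sqrt{\bar h}$.

Pairing this equation with $c\mathbf 1+w$ gives $\|w\|\le2^{1-j}\sqrt{\bar h}$. Pairing it with $\mathbf 1$ gives $\bar h|c|\le\sqrt{\bar h}\,\|w\|$. Hence
$$\|\hat\theta_j-\eta^*\mathbf 1\|\le3\cdot2^{-j}.\tag{13}$$

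*3) The stages.* Stage $j$ multiplies the deviation from a fixed point of $G_j$ by
$$\mathcal C_{m_j}\big(s_j(I-\Lambda_j)^{n_j}\big)\big/\mathcal C_{m_j}(s_j).$$
This matrix has norm at most $1$. For an eigenvalue $\lambda\ge3/\tau_j$ of $\Lambda_j$, we have $s_j(1-\lambda)^{n_j}\le1$. Since $\mathcal C_{m_j}(s_j)\ge4$, the stage contracts that eigenspace by a factor of at least four.

Let $j^*$ be the largest $j\ge0$ with $4^j\epsilon\le\bar h$, or $-1$ if there is none. Then $j^*\le J$, and $\Lambda_j\succeq(3/\tau_j)I$ for $0\le j\le j^*$.

Let $r_j$ be the distance to $\hat\theta_j$ after stage $j$, with $\hat\theta_{-1}=0$ and $r_{-1}=0$. By (13), $r_j\le r_{j-1}+9\cdot2^{-j}$ for $j\le J$, and the right side may be divided by four when $j\le j^*$. It follows that $r_{j^*}\le5\cdot2^{-j^*}$ and $r_J\le14\cdot2^{-j^*}$. After stage $J$, therefore,
$$\|\theta-\eta^*\mathbf 1\|\le17\cdot2^{-j^*}.$$

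The last $J$ stages have $\Lambda_j=L$ and $\tau_j\ge36\chi$. They preserve the mean and multiply the norm of the disagreement by at most $4^{-J}\le4\epsilon$. The output is thus $(\eta^*+c)\mathbf 1+w$ with $|c|\le17\cdot2^{-j^*}$ and $\|w\|\le136\epsilon$. Since $\bar h<4^{j^*+1}\epsilon$, (1) gives
$$\mathrm{err}\le2\bar hc^2+2\|w\|^2=O(\epsilon).\qquad∎$$
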